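\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{A}}
\newcommand{\hi}{\overline{A}}
\newcommand{\poly}{\operatorname{poly}}

\title{A Simpler Route to the Complexity of Tullock Contests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Yao, Yu, Qiu, Li and Xu tied the complexity of pure Nash equilibria (PNE)
in an $n$-player Tullock contest to the number $m$ of contestants with
elasticity in $(1,2]$. We give a simpler, self-contained proof of their
classification, for rational parameters in a fixed positive range. As in their
analysis, running times count real-number operations at unit cost.
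\begin{itemize}[leftmargin=10pt]
\item \textbf{Efficient Regime.} If $m=O(\log n)$, existence of a PNE can be
decided exactly in polynomially many steps. When a PNE exists, an $\eps$-PNE can
be found in $\poly(n,\log(1/\eps))$ steps.
\item \textbf{Hard Regime.} Existence has certificates that are checkable in
polynomially many steps, and it is NP-hard even for $m=\Theta(n^{1/d})$, for any
fixed integer $d\ge1$. On these contests, no Turing machine finds an $\eps$-PNE
in time polynomial in the input length and $\log(1/\eps)$ unless
$\mathrm P=\mathrm{NP}$. For every $m$, an $\eps$-PNE can be found in
$O(n^4/\eps^2)$ steps when a PNE exists.
\end{itemize}
One rounding lemma gives both approximation algorithms, and one reduction gives
both lower bounds. The last algorithm no longer needs elasticities to be bounded
away from $1$. The two approximation algorithms also run on a Turing machine
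with polynomial overhead. The exact decision procedure and the certificate check
are proved only in the unit-cost model.
\end{abstract}

\section{Introduction}

In the contest of \citet{Tullock}, players turn costly effort into output, and
each wins a prize with probability equal to her fraction of the total output.
The model is used for lobbying, research races and proof-of-work mining. With
decreasing returns to effort, it has a unique pure equilibrium. With increasing
returns, a player either stays out or enters with a share above some positive
minimum. Finding an equilibrium then involves choosing who enters.

\citet{He} showed that the difficulty of this choice is controlled by the
contestants whose elasticity lies in $(1,2]$. They gave a fast algorithm when
there are logarithmically many, hardness results when there are many, and a
fully polynomial-time approximation scheme (FPTAS). Their algorithms discretize
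the total output, solve numerically for each player's share, and follow the
resulting errors through several Lipschitz estimates. One of these estimates
degenerates as an elasticity decreases to $1$, so their FPTAS excludes that case.

We discretize the \emph{shares} instead. A share is only an implicit function of
the total, but the total is an explicit monotone function of the share. We can
therefore write down all the totals at which some share crosses a multiple of
$1/N$. Between them the rounded shares are constant, and a direct comparison of
payoffs shows that rounding down is harmless. Binary search in this table is the
fast algorithm. Scanning it with the textbook integer subset-sum recursion is
the FPTAS. Neither needs a Lipschitz estimate, a numerical root finder, a
division of the totals into ranges, or list trimming.

For the lower bounds we reduce directly from ordinary Subset Sum, with the
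padding built in. A solution gives an exact equilibrium, and every sufficiently
accurate approximate equilibrium gives a solution. Both hardness theorems follow
at once.

\paragraph{Related Literature.}
The classification is due to \citet{He}, whose proof is the only earlier one we
know. We keep several of its ideas: enumerating active sets with at most one
elasticity above $2$, combining a grid of totals with subset sum, and padding
with weak players. We also keep the mechanism of their reduction, which encodes
numbers as minimum shares at a common exit threshold and uses another player's
entry threshold to bound the total from below. Their reduction uses irrational
and unbounded parameters, and their gap lemma concerns the sum of the shares at
one fixed total. Our version has bounded rational parameters and applies to
approximate equilibria as defined by payoffs.

The description of equilibria through shares comes from \citet{SO} and
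\citet{CH}; we reprove the part we use. Discretizing an aggregate goes back at
least to \citet{KM}. \citet{BL} combine it with dynamic programming, and the
subset-sum recursion is that of \citet{Bellman}. \citet{BGS} study contests with
discrete efforts, where they too use nested binary searches over individual
efforts and the total. For exact comparisons we use Newton iteration together
with a root-separation bound, the method of \citet{Tiwari} for sums of square
roots.

\section{The Tullock Contest and Overview of the Results}\label{sec:model}

There are $n\ge2$ contestants and a prize normalized to $1$. Contestant $i$ has
\emph{efficiency} $a_i$ and \emph{elasticity} $r_i$. She chooses an effort
$x_i\ge0$, produces $a_ix_i^{r_i}$, and receives
\[
u_i(x)=\frac{a_ix_i^{r_i}}{\sum_j a_jx_j^{r_j}}-x_i .
\]
The fraction is $1/n$ if all efforts vanish. Following \citet{He}, we assume
that all $a_i$ and $r_i$ lie in a fixed compact subinterval of $(0,\infty)$.
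They are rationals written in binary, of total length $L$.

\begin{definition}[Equilibria]
A profile is an \emph{$\eps$-PNE} if no contestant can gain more than $\eps$ by
changing her effort. A \emph{PNE} is a $0$-PNE.
\end{definition}

\paragraph{Regimes of the Elasticity.}
An elasticity is \emph{small} if it is at most $1$, \emph{medium} if it lies in
$(1,2]$, and \emph{large} otherwise. Let $m$ be the number of medium
contestants. A \emph{step} is an arithmetic operation, a comparison, or an
evaluation of $\exp$ or $\ln$ on real numbers. Our algorithms take
$0<\eps\le1/2$.

\begin{tcolorbox}[title=Summary of Main Results]
\begin{itemize}[leftmargin=10pt]
\item \textbf{Efficient Regime (Theorem~\ref{thm:easy}).} For $m=O(\log n)$,
existence of a PNE is decidable exactly in $\poly(L)$ steps. If a PNE exists, an
$\eps$-PNE can be found in $\poly(n,\log(1/\eps))$ steps.
\item \textbf{Hard Regime (Theorems~\ref{thm:hard} and~\ref{thm:inapprox}).}
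Existence has $n$-bit certificates checkable in $\poly(L)$ steps. It is NP-hard
for $m=\Theta(n^{1/d})$, for any fixed integer $d\ge1$. On these contests, no
Turing machine finds an $\eps$-PNE in time $\poly(L,\log(1/\eps))$ unless
$\mathrm P=\mathrm{NP}$.
\item \textbf{FPTAS (Theorem~\ref{thm:fptas}).} For any $m$, if a PNE exists,
an $\eps$-PNE can be found in $O(n^4/\eps^2)$ steps.
\end{itemize}
\end{tcolorbox}

\paragraph{Remarks on the Statement.}
Two phrases in the original statement need a precise reading.

First, \citet{He} compute real powers exactly and charge constant time for
arithmetic. We prove exact decision, and the membership half of their
``NP-complete'', in this unit-cost sense. We do not prove these two claims for
Turing machines, and neither does their argument. Already for $r_i=1/3$ the
exact test involves a sum of square roots, and comparing such sums with an
integer is not known to be in NP (see \citealp{Meiburg}). Our reduction runs on
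a Turing machine, and so do both approximation algorithms
(Appendix~\ref{app:bits}).

Second, they describe the hard regime by $m=\Omega(\log n)$ or
$m=\omega(\log n)$, and construct instances with $m=\Theta(n^{1/d})$. We cover
the same growth rates, so the class of contests with at least logarithmically
many medium contestants is hard. Hardness at every prescribed superlogarithmic
rate does not follow from either proof. For $m=\Theta(\log^2n)$, for example,
Theorem~\ref{thm:easy} gives quasipolynomial algorithms.

\section{Warm-up: Properties of Equilibria}

\subsection{Best Responses and Participation}

The \emph{aggregate} $A$ is the total production. A contestant with \emph{share}
$\sigma$ produces $\sigma A$ and faces the \emph{opposition} $(1-\sigma)A$. Call
$\sigma\in[0,1)$ \emph{consistent} with $A>0$ if this production is a best
response to this opposition. Define
\[
\theta_i=\max\{0,\,1-1/r_i\},\qquad
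\varphi_i(\sigma)=a_i\,r_i^{r_i}\,\sigma^{r_i-1}(1-\sigma)^{r_i}.
\]
On $(\theta_i,1)$ we have $(r_i-1)/\sigma\le r_i<r_i/(1-\sigma)$, so
$(\ln\varphi_i)'<0$. Hence $\varphi_i$ decreases strictly to $0$ on
$[\theta_i,1]$, and $\varphi_i^{-1}$ denotes its inverse there. The \emph{exit}
and \emph{entry thresholds} are
\[
\hi_i=\varphi_i(\theta_i),\qquad \lo_i=(1-\theta_i)\hi_i .
\]
Explicitly, $\hi_i$ equals $\infty$ if $r_i<1$, equals $a_i$ if $r_i=1$, and
equals $a_i\theta_i^{r_i-1}$ if $r_i>1$.

\begin{lemma}[Best Responses; \citealp{CH}]\label{lem:br}
A share $\sigma>0$ is consistent with $A$ for contestant $i$ if and only if
$\sigma\ge\theta_i$ and $\varphi_i(\sigma)=A$. The share $0$ is consistent if
and only if $A\ge\lo_i$. In both cases the effort is $r_i\sigma(1-\sigma)$.
\end{lemma}

The proof is in Appendix~\ref{app:struct}.

\subsection{PNE Characterization}

Put $k_i(A)=\varphi_i^{-1}(\min\{A,\hi_i\})$. This function is continuous,
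nonincreasing and less than $1$ on $(0,\infty)$, with limits $1$ at $0$ and
$\theta_i$ at $\infty$. If $r_i\le1$, then $k_i(A)$ is the only consistent
share. If $r_i>1$, the consistent shares are $k_i(A)$, available when
$A\le\hi_i$, and $0$, available when $A\ge\lo_i$.

A \emph{candidate set} is a set $S$ of contestants that contains all the small
ones. Its \emph{window} and its total share are
\[
W(S)=\bigl\{A>0:\ A\ge\lo_i\text{ for }i\notin S,\ \
A\le\hi_i\text{ for }i\in S\text{ with }r_i>1\bigr\},\qquad
F_S(A)=\sum_{i\in S}k_i(A).
\]

\begin{proposition}[PNE Conditions]\label{prop:pne}
A PNE exists if and only if $F_S(A)=1$ for some candidate set $S$ and some
$A\in W(S)$. Such a set has at least two members, at most one of them large.
\end{proposition}

\begin{proof}
Against zero opposition the payoff has supremum $1$, which is not attained. So
in a PNE we have $A>0$ and all shares are below $1$. A PNE is thus the same as
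an aggregate with consistent shares that sum to $1$, and these shares were just
listed. The last claim holds because $k_i<1$ always, while
$k_i\ge\theta_i>1/2$ for large $i$.
\end{proof}

\subsection{Rounding the Shares}

Let $N$ be the least power of two with $N\ge(2+\max_ir_i)\,n/\eps$. Consider the
table whose $i$th row is
\[
g_i(j)=\varphi_i\bigl(\max\{\theta_i,\,j/N\}\bigr),\qquad j=0,\dots,N-1 .
\]
Each row is positive and nonincreasing, and starts at $g_i(0)=\hi_i$. Its finite
values are called \emph{entries}, and any one of them can be computed in $O(1)$
steps. The integer $q_i(A)=\lfloor Nk_i(A)\rfloor$ is determined by
\begin{equation}\label{eq:q}
q_i(A)\ge j\quad\Longleftrightarrow\quad j/N\le\theta_i\ \text{ or }\ A\le g_i(j),
\end{equation}
so binary search finds it in $O(\log N)$ steps.

\begin{definition}[Accepted Pair]
For a candidate set $S$, the pair $(S,A)$ is \emph{accepted} if
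\[
A\in W(S)\qquad\text{and}\qquad N-n\le\sum_{i\in S}q_i(A)\le N .
\]
In its \emph{profile}, each $i\in S$ produces $Aq_i(A)/N$ and the others produce
nothing.
\end{definition}

\begin{lemma}[Rounding Lemma]\label{lem:round}
\textup{(a)} If $A^*\in W(S)$ and $F_S(A^*)=1$, then $(S,A)$ is accepted for
some entry $A$. \textup{(b)} The profile of an accepted pair is an $\eps$-PNE.
\end{lemma}

\begin{proof}
(a) Some $i\in S$ has $k_i(A^*)\ge1/n>1/N$, so
$A^*=\varphi_i(k_i(A^*))\le g_i(1)<\infty$. Hence there is a least entry
$A\ge A^*$. For all $i$ and $j$, we have $A\le g_i(j)$ exactly when
$A^*\le g_i(j)$. Taking $j=0$ shows that $A$ obeys the upper bounds of the
window, and it obeys the lower bounds because $A\ge A^*$. By \eqref{eq:q},
$q_i(A)=\lfloor Nk_i(A^*)\rfloor$. The sum of these integers over $S$ lies in
$[N-n,N]$.

(b) Fix a contestant $i$ and write $r=r_i$. Let $k=k_i(A)$ if $i\in S$, and
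$k=0$ otherwise. Then $k$ is consistent with $A$, so the effort $rk(1-k)$ is a
best response to $B^*=(1-k)A$. Define her \emph{loss} to be $1-u_i$, which is
her effort plus her probability of losing. Her least possible loss against $B^*$
is
\[
M=rk(1-k)+(1-k)=(1-k)(1+rk).
\]
In the profile she produces between $(k-1/N)A$ and $kA$, and the total
production lies between $(1-n/N)A>0$ and $A$. So she spends at most $rk(1-k)$
and wins with probability at least $k-1/N$. Her loss is at most $M+1/N$.

Her actual opposition $B$ is at least $\lambda B^*$, where
$\lambda=(1-k-n/N)/(1-k)<1$. If $\lambda>0$, then for every production $y\ge0$,
\[
\frac{B}{y+B}\ \ge\ \frac{\lambda B^*}{y+\lambda B^*}\ \ge\
\lambda\,\frac{B^*}{y+B^*}.
\]
Every deviation therefore has loss at least $\lambda M=M-(1+rk)n/N$. This is
also true if $\lambda\le0$, since losses are nonnegative. Her gain is at most
$1/N+(1+r)n/N\le\eps$.
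\end{proof}

It now suffices to search for an accepted pair whose aggregate is an entry. If
we find one, we have an $\eps$-PNE. If there is none, there is no PNE.

\section{The Efficiently Solvable Regime}

\begin{theorem}[Few Medium Contestants]\label{thm:easy}
In the unit-cost model of Section~\ref{sec:model}:
\begin{enumerate}
\item Existence of a PNE can be decided in $2^m\poly(L)$ steps.
\item In $O(2^mn^3\log^2(n/\eps))$ steps one can output an $\eps$-PNE or
correctly report that no PNE exists.
\end{enumerate}
Both bounds are polynomial when $m=O(\log n)$.
\end{theorem}

An equilibrium may lie exactly at an end of a window, and a search that stops at
tolerance $\eps$ cannot tell this from a near miss. The next lemma, proved in
Appendix~\ref{app:exact}, settles such cases. The approximation algorithms do
not use it.

\begin{lemma}[Exact Comparison]\label{lem:sign}
If $A$ is a threshold of a contestant with elasticity above $1$, then for any
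$S$ the sign of $F_S(A)-1$ can be computed in $\poly(L)$ steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Enumerate the candidate sets with at least two members and at most one large
member. There are at most $(n+1)2^m$ of them, and by Proposition~\ref{prop:pne}
no others matter.

(1) Discard $S$ if $W(S)$ is empty. Otherwise let $\alpha\le\beta$ be the ends
of $W(S)$. By continuity and monotonicity, $F_S$ takes the value $1$ on $W(S)$
if and only if
\begin{equation}\label{eq:ends}
F_S(\alpha)\ge1\ge F_S(\beta).
\end{equation}
If $\alpha=0$, the first inequality holds strictly, as the limit is $|S|\ge2$.
If $\beta=\infty$, all members of $S$ are small and the second holds strictly,
as the limit is $0$. Lemma~\ref{lem:sign} handles every other end.

(2) For each $S$, search each row for an entry $A$ with $(S,A)$ accepted. If $A$
violates a lower bound of the window, or $\sum_{i\in S}q_i(A)>N$, then no
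smaller entry works. If $A$ fails in any other way, no larger entry works. So
binary search applies. Each of the $n$ rows takes $O(\log N)$ tests of
$O(n\log N)$ steps each. Lemma~\ref{lem:round} gives correctness.
\end{proof}

\section{The Intractable Regime: Hardness and Approximation}

\subsection{Hardness of Determining Existence}

\begin{theorem}[Existence]\label{thm:hard}
Fix an integer $d\ge1$. Deciding whether a PNE exists is NP-hard, even when
$n=(m+1)^d$ and all parameters are rationals in $[1/2,9]$. For all contests of
Section~\ref{sec:model}, existence has an $n$-bit certificate that can be
checked in $\poly(L)$ unit-cost steps.
\end{theorem}

Subset Sum is NP-complete \citep{Karp}: given positive integers
$z_1,\dots,z_\ell\le T$, decide whether some of them sum to $T$. Given an
instance, put
\[
n=(\ell+2)^d,\qquad \eta=\frac1{100\,nT},\qquad \delta=\eta^4,\qquad
\theta_i=\frac{z_i}{9T},
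\]
and form the following contest.
\begin{center}
\begin{tabular}{lll}
\toprule
Contestant & Elasticity & Efficiency\\
\midrule
one incumbent & $1$ & $9$\\
one challenger & $2$ & $4$\\
items $i=1,\dots,\ell$ & $1/(1-\theta_i)$ &
a rational $a_i$ with $1+\delta\le\hi_i\le1+\delta+\delta^4$\\
$n-\ell-2$ dummies & $1$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
For an item, $a_i/\hi_i=(1/\theta_i)^{\theta_i/(1-\theta_i)}$ lies in $[1,e]$,
because $\ln(1/\theta_i)\le(1-\theta_i)/\theta_i$. Hence $a_i\in[1,3]$, and a
suitable $a_i$ is found by evaluating this power to $O(\log(nT))$ bits. The
construction takes polynomial time on a Turing machine, and $m=\ell+1$.

The idea is that the challenger would enter if $A<1$, while the items leave once
$A$ is slightly above $1$. This holds the aggregate near $1$. There the
incumbent takes about $8/9$, and each active item takes about $\theta_i$ out of
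the remaining $1/9$.

\begin{lemma}[Gap Lemma]\label{lem:gap}
\textup{(a)} If the Subset Sum instance has a solution, the contest has a PNE.
\textup{(b)} In every $\delta^2$-PNE, the items with effort above $2\eta$ form a
solution.
\end{lemma}

The proof is in Appendix~\ref{app:hard}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:gap}, the contest has a PNE exactly when the instance has a
solution. The certificate is the set $S$ of Proposition~\ref{prop:pne}, checked
by \eqref{eq:ends}.
\end{proof}

\subsection{Hardness of High-Precision Approximation}

\begin{theorem}[Inapproximability]\label{thm:inapprox}
Unless $\mathrm P=\mathrm{NP}$, no Turing machine finds an $\eps$-PNE in time
$\poly(L,\log(1/\eps))$. This holds even for the restricted contests of
Theorem~\ref{thm:hard}, under the promise that a PNE exists.
\end{theorem}

\begin{proof}
Run such a machine on the contest above with $\eps=\delta^2$, and stop it at its
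time bound. This takes polynomial time, as $\log(1/\eps)=O(\log(nT))$. Accept if
it outputs a profile in which the items with effort above $2\eta$ form a
solution. By Lemma~\ref{lem:gap}, this decides Subset Sum.
\end{proof}

\subsection{An FPTAS}

\begin{theorem}[FPTAS]\label{thm:fptas}
For every contest of Section~\ref{sec:model}, in $O(n^4/\eps^2)$ steps one can
output an $\eps$-PNE or correctly report that no PNE exists.
\end{theorem}

\begin{proof}
Go through the at most $nN$ entries. For a fixed entry $A$, the condition
$A\in W(S)$ constrains each contestant separately. Contestant $i$ may be in $S$,
contributing $q_i(A)$, if $r_i\le1$ or $A\le\hi_i$. She may be outside $S$,
contributing $0$, if $r_i>1$ and $A\ge\lo_i$. Let $C_i$ be the set of her at
most two permitted contributions, and compute
\[
D_0=\{0\},\qquad D_i=(D_{i-1}+C_i)\cap\{0,\dots,N\}\quad(i=1,\dots,n).
\]
Some pair $(S,A)$ is accepted exactly when $D_n$ meets $[N-n,N]$, and
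backtracking then recovers $S$. Each entry takes $O(nN)$ steps, for a total of
$O(n^2N^2)=O(n^4/\eps^2)$. Lemma~\ref{lem:round} gives correctness.
\end{proof}

For comparison, the bound of \citet{He} is $O(n^4\eps^{-2}\log^2n)$, and it
assumes that the medium elasticities stay a fixed distance above $1$.

\section{Discussion}

The two approximation algorithms search for the same object, an accepted pair.
One enumerates sets and bisects over entries, which costs a factor $2^m$. The
other enumerates entries and finds the set by dynamic programming, which costs a
power of $1/\eps$. Theorem~\ref{thm:inapprox} shows that a running time
polynomial in both $L$ and $\log(1/\eps)$ would imply $\mathrm P=\mathrm{NP}$.
We leave open whether the exact test \eqref{eq:ends} can be performed, or even
certified, in polynomial time on a Turing machine.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

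\noindent\textbf{Organization of the Appendix.}
Appendices~\ref{app:struct}, \ref{app:exact} and~\ref{app:hard} prove
Lemmas~\ref{lem:br}, \ref{lem:sign} and~\ref{lem:gap}. Appendix~\ref{app:bits},
which the four theorems do not need, transfers the approximation algorithms to
Turing machines.

\section{Structural Properties: Proof of Lemma~\ref{lem:br}}\label{app:struct}

Drop the index and fix an opposition $B>0$. Effort $x$ gives the aggregate
$A=ax^r+B$, the share $\sigma=ax^r/A$, and the payoff $u(x)=\sigma-x$. A
maximizer exists, since $u$ is continuous, $u(0)=0$, and $u(x)<0$ for $x>1$.

For $x>0$ we have $u'(x)=r\sigma(1-\sigma)/x-1$. So $x$ is critical exactly when
$x=r\sigma(1-\sigma)$. This is equivalent to $A=\varphi(\sigma)$, and hence to
$B=(1-\sigma)\varphi(\sigma)$. The payoff there is $\sigma(1-r(1-\sigma))$. It
is nonnegative exactly when $\sigma\ge\theta$, and positive exactly when
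$\sigma>\theta$.

On $[\theta,1]$ the function $(1-\sigma)\varphi(\sigma)$ decreases strictly from
$\lo$ to $0$. Thus at most one critical point has nonnegative payoff. Every
maximizer is either $0$ or this point, so this point is a maximizer whenever it
exists. Finally, $0$ fails to be a maximizer exactly when a critical point with
$\sigma>\theta$ exists, that is, when $B<\lo$. \qed

\section{Exact Comparison: Proof of Lemma~\ref{lem:sign}}\label{app:exact}

\paragraph{Step 1: Separation from zero.}
Let $Q\le2^L$ be the product of the denominators of the elasticities. Then $A^Q$
is rational, and $\varphi_i^Q$ is a nonconstant rational function over
$\mathbb Q$. Each $k_i(A)$ either equals $\theta_i$ or solves
$\varphi_i(\sigma)^Q=A^Q$. It is therefore a root of a nonzero integer
polynomial of degree at most $D$, with coefficients of modulus at most $2^D$,
where $D=2^{O(L)}$.

Let $b$ be the product of the leading coefficients. Then $b\,(F_S(A)-1)$ is an
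algebraic integer of degree at most $D^n$. Its conjugates have modulus at most
$H=(n+1)2^{nD+D+1}$, because every root of each polynomial has modulus at most
$2^{D+1}$. A nonzero algebraic integer has norm of modulus at least $1$, and
$|b|\le H$. Hence
\[
F_S(A)=1\qquad\text{or}\qquad |F_S(A)-1|\ge H^{-D^n}\ge\Delta:=2^{-2^p},
\]
for an integer $p=O(nL)$. Repeated squaring computes $\Delta$, so it is enough
to compute $F_S(A)$ to within $\Delta/4$.

\paragraph{Step 2: Newton iteration.}
If $r_i=1$ or $A\ge\hi_i$, then $k_i(A)$ is explicit. Otherwise drop the index,
write $\sigma=1/(1+e^{-w})$, and put $h(w)=\ln(\varphi(\sigma)/A)$. We want the
root of $h$ in the region $\sigma\ge\theta$. We have
\[
-h'(w)=r\sigma+(1-r)(1-\sigma),\qquad |h''(w)|\le K:=1+r .
\]
In that region $-h'\ge\mu$, where $\mu=\min\{r,1-r\}$ if $r<1$, and
$\mu=\theta^2$ if $r>1$. (In the second case, $r-1\le r\sigma$ gives
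$-h'\ge r\sigma^2$.) Thus $\mu\ge2^{-O(L)}$.

Let $w_0$ be the point where $\sigma=\max\{\theta,1/2\}$. The root is within
$|h(w_0)|/\mu\le2^{O(L)}$ of $w_0$, so $O(L)$ bisections inside the region
locate it to within $\mu/(2K)$. Within that distance of the root,
$|h'|\ge\mu/2$, so a Newton step turns an error $\rho$ into at most
$K\rho^2/\mu$. After $t$ such steps the error in $w$, and hence in $\sigma$, is
at most $2^{-2^t}$. With $t=p+n$, the errors in the shares sum to at most
$\Delta/4$. \qed

\section{Computational Hardness: Proof of Lemma~\ref{lem:gap}}\label{app:hard}

Both directions use one inequality. Consider a contestant with $r>1$ and share
$\sigma>0$ at aggregate $A$. Since $1/r=1-\theta$ and $\hi=a\theta^{r-1}$, her
effort is
\begin{equation}\label{eq:cost}
x=(\sigma A/a)^{1/r}=\sigma^{1-\theta}\,\theta^{\theta}\,(A/\hi)^{1-\theta}.
\end{equation}
We claim that if she cannot gain more than $\tau^2$, where $0<\tau<1$, then
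\begin{equation}\label{eq:pin}
(A/\hi)^{1-\theta}+(\sigma-\theta)^2\ \le\ 1+6\tau/\sigma .
\end{equation}
She could drop out, so $x\le\sigma+\tau^2$. She could also multiply her
production by $1-\tau$. By Bernoulli's inequality this saves at least
$(1-\theta)\tau x$, and it lowers her share by
$\tau\sigma(1-\sigma)/(1-\tau\sigma)\le\tau\sigma(1-\sigma)+\tau^2$. Hence
$(1-\theta)x\le\sigma(1-\sigma)+2\tau$. Adding $\theta$ times the first bound
gives
\[
x/\sigma\le1-(\sigma-\theta)+3\tau/\sigma .
\]
Bernoulli's inequality also gives
$(\sigma/\theta)^\theta\le1+(\sigma-\theta)\le2$. By \eqref{eq:cost}, the
product of the two left sides is $(A/\hi)^{1-\theta}$, and \eqref{eq:pin}
follows.

\subsection{From a Solution to a PNE}

Let $Z$ be a solution, so that $\sum_{i\in Z}\theta_i=1/9$. Let $S$ consist of
$Z$, the incumbent and the dummies. The challenger's entry threshold is $1$.
Every item has $\lo_i\le(1-\frac1{9T})(1+2\delta)\le1$ and $\hi_i\ge1+\delta$.
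Hence $[1,1+\delta]\subseteq W(S)$. On this interval the dummies have share $0$,
and
\[
F_S(A)=1-A/9+\sum_{i\in Z}k_i(A).
\]
Since $k_i\ge\theta_i$, we have $F_S(1)\ge1$. At $A=1+\delta$ the share $k_i(A)$
of an item is an exact best response, so letting $\tau\to0$ in \eqref{eq:pin}
gives $(k_i(A)-\theta_i)^2\le1-A/\hi_i\le\delta^4$. Therefore
$F_S(1+\delta)\le1-\delta/9+n\delta^2\le1$. By continuity and
Proposition~\ref{prop:pne}, a PNE exists.

\subsection{From an Approximate PNE to a Solution}

Take a $\delta^2$-PNE with aggregate $A$ and shares $\sigma_i$. We have $A>0$,
since at the zero profile a tiny effort gains almost $1-1/n$. Anyone can drop
out, so every payoff is at least $-\delta^2$; that is,
$x_i\le\sigma_i+\delta^2$. Recall that $\delta=\eta^4$ and $n\eta\le1/100$.

\paragraph{Step 1: The incumbent.}
Let $s$ be the total share of her opponents, and $B=sA$ their production. They
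all have $a_i\le4$ and $1\le r_i\le2$, so
$B\le4(1+\delta^2)(1+n\delta^2)<9$. She can therefore move the aggregate to
$3\sqrt B\ge B$ and earn $(1-\sqrt B/3)^2$, in the limit if $B=0$. Her present
payoff is $1-s-(A-B)/9$. The gain is $(\sqrt s-\sqrt A/3)^2$, so
\begin{equation}\label{eq:inc}
\bigl|\sqrt s-\sqrt A/3\bigr|\le\delta .
\end{equation}

\paragraph{Step 2: The challenger and the dummies.}
The challenger has a share $\sigma\le s$. By \eqref{eq:inc}, her payoff is
\[
\sqrt\sigma\,\bigl(\sqrt\sigma-\sqrt A/2\bigr)\ \le\
\sqrt\sigma\,\bigl(\delta-\sqrt A/6\bigr)\ \le\ \delta .
\]
Effort $1/2$ would earn her at least $1/(1+A)-1/2$. This is then at most
$2\delta$, which gives $A\ge1-8\delta$. Her payoff is now at most
$-\sqrt\sigma/7$, so $\sigma\le49\delta^4\le\eta$. A dummy $i$ has payoff
$\sigma_i(1-2A)\le-\sigma_i/2$, so $\sigma_i\le2\delta^2\le\eta$.

\paragraph{Step 3: The items.}
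Let $Z$ be the set of the incumbent's opponents with share above $\eta$. By
Step~2 it consists of items. It is nonempty, since \eqref{eq:inc} gives
$s>1/10>n\eta$. For $i\in Z$, apply \eqref{eq:pin} with $\tau=\delta$. Its right
side is at most $1+6\eta^3$. Its first term is at least $1-10\delta$, because
$A/\hi_i\ge(1-8\delta)/(1+2\delta)$. Hence
\[
(\sigma_i-\theta_i)^2\le6\eta^3+10\delta\le\eta^2,\qquad
A\le(1+2\delta)(1+6\eta^3)^2\le1+\eta .
\]
So $|A-1|\le\eta$, and \eqref{eq:inc} gives
$|s-1/9|\le\eta/9+2\delta\le\eta$. Each of the $n-1$ shares that make up $s$ is
within $\eta$ of $\theta_i$ if $i\in Z$, and within $\eta$ of $0$ otherwise.
Therefore
\[
\Bigl|\sum_{i\in Z}\frac{z_i}{9T}-\frac19\Bigr|\le n\eta<\frac1{9T},
\]
and integrality forces $\sum_{i\in Z}z_i=T$.

Finally, an item outside $Z$ has effort at most $\eta+\delta^2\le2\eta$. By
\eqref{eq:cost}, an item in $Z$ has effort at least
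$(\theta_i-\eta)(1-10\delta)>2\eta$, since $\theta_i\ge1/(9T)>10\eta$. So $Z$ is
exactly the set of items with effort above $2\eta$. \qed

\section{Bit Complexity of the Approximation Algorithms}\label{app:bits}

Until they write their output, the algorithms of Theorem~\ref{thm:easy}(2) and
Theorem~\ref{thm:fptas} use irrational numbers only to compare entries and
thresholds with one another. Each of these numbers is a product of at most five
rational powers of positive rationals, all of length $\poly(L,\log N)$. Two
products of a fixed number of integer powers of positive integers, all given in
binary, can be compared in polynomial time on a Turing machine
\citep[Proposition~3.7(2)]{ESY}. Our comparisons take this form once the
denominators of the exponents and bases are cleared.

Because the parameters are bounded, every nonzero output effort lies between
$N^{-O(1)}$ and $N^{O(1)}$. It can therefore be rounded down to a rational with
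$O(\log N)$ bits while lowering its production by at most $A/N$. The proof of
Lemma~\ref{lem:round}(b) then applies with $2/N$ in place of $1/N$ and yields a
$2\eps$-PNE. Running with $\eps/2$ gives Turing running times
$2^m\poly(L,\log(1/\eps))$ and $\poly(L,1/\eps)$, respectively.

\end{document}
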